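# Monte Carlo sampling and false turnpikes for parameter-dependent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic tracking problem with averaged observations on a long horizon $T$, when the expectation is replaced by a mean over $N$ independent realizations. The systems start from rest, have bounded input and output matrices and uniformly bounded free dynamics, and the optimal control and averaged output are assumed to have a mean-square turnpike. Let $s$ be the smallest singular value of the state matrix. We prove that sampling is consistent if $\mathbb E[(s+1/T+1/N)^{-2}]=o(N)$. This condition is also necessary when the turnpike has positive cost, $s$ is not almost surely zero, and the realizations satisfy a uniform Hautus condition at frequency zero. For fully controlled and observed planar rotations with nonnegative damping and a finite limiting static gain, we identify the limit in every regime. Either sampling is consistent uniformly in $T$, or it gives the true turnpike for $1\ll T\ll N$, a nonconstant Poisson-driven profile for $T$ proportional to $N$, and a false turnpike with Cauchy-distributed gain for $T\gg N$.

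## 1. Introduction

### 1.1. Main results

Let $(\Omega,\mathcal F,\mu)$ be a probability space with expectation $\mathbb E$. Let $A,B,C$ be real random matrices of sizes $n\times n$, $n\times m$ and $p\times n$. Given $T\ge1$ and $z\in\mathbb R^p$, consider
$$
\min_{u\in L^2(0,T;\mathbb R^m)}\ \frac12\int_0^T\big(|u(t)|^2+|y(t)-z|^2\big)\,dt,\qquad y(t)=\mathbb E[C(\cdot)x(t,\cdot)],\tag{1.1}
$$
subject to
$$
x_t(t,\omega)+A(\omega)x(t,\omega)=B(\omega)u(t),\qquad x(0,\omega)=0.\tag{1.2}
$$

Hernández, Lazar and Zamorano [6] obtained turnpike theorems for this problem under coercivity hypotheses. In their computations, the expectation is replaced by a mean over finitely many realizations. A turnpike is a statement about $T\to\infty$, whereas the usual justification of sampling keeps $T$ fixed. This leads to our question: *how many realizations are needed to see the correct turnpike, and what does one see with too few?*

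Let $\omega_1,\omega_2,\dots$ be independent with law $\mu$, and write $\mathbf P,\mathbf E$ for probability and expectation over this sample. The *sampled problem* is (1.1)–(1.2) with $\mu$ replaced by $N^{-1}\sum_{j\le N}\delta_{\omega_j}$. We rescale time and set
$$
f^T(t)=\big(u^T(Tt),y^T(Tt)\big),\qquad 0<t<1,
$$
where $(u^T,y^T)$ is the optimal control and output. The corresponding pair for the sampled problem is $f_N^T$. We write $\|\cdot\|$ for the norm of $L^2(0,1)$, so $\|\cdot\|^2$ is a time average over the horizon.

**Definition 1.1.** Problem (1.1) *has a turnpike* if, for every $z$, there is a constant $\bar f=(\bar u,\bar y)$ with $\|f^T-\bar f\|\to0$ as $T\to\infty$. The turnpike is *nondegenerate* if $\bar y\ne z$ for all $z\neq0$. Given horizons $T=T_N\ge1$, sampling is *consistent* if, for every $z$,
$$
\mathbf E\|f_N^T-f^T\|^2\to0\qquad\text{as }N\to\infty .
$$

Nondegeneracy means that every nonzero target has positive limiting cost per unit time. No convergence of the individual states is required.

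**Assumption 1.1.** There is $M$ such that $B(\omega)$, $C(\omega)$ and $e^{-tA(\omega)}$ have norm at most $M$ for all $t\ge0$ and almost every $\omega$.

This allows undamped realizations. Let $s(\omega)$ be the smallest singular value of $A(\omega)$. The next assumption is used only for necessity.

**Assumption 1.2.** We have $\mu(s>0)>0$, and there is $\alpha>0$ such that, for almost every $\omega$ and all $v\in\mathbb R^n$,
$$
|Av|+|Cv|\ge\alpha|v|,\qquad |A^\top v|+|B^\top v|\ge\alpha|v| .
$$

These are the Hautus conditions at frequency zero. By Cauchy–Schwarz, they follow from uniform detectability and stabilizability with bounded feedbacks, in the sense of [6, Section 6]. Put
$$
\mathcal R(N,T)=\frac1N\,\mathbb E\Big[\Big(s+\frac1T+\frac1N\Big)^{-2}\Big].
$$

**Theorem 1.1.** *Suppose that Assumption 1.1 holds and that (1.1) has a turnpike. Let $T=T_N\geq1$.*

*(i) If $\mathcal R(N,T)\to0$, then sampling is consistent.*

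*Suppose also that Assumption 1.2 holds, that the turnpike is nondegenerate, and that $\mathcal R(N,T)\not\to0$. Then:*

*(ii) Sampling is not consistent.*

*(iii) There are a target $z$, a constant $c>0$ and, for infinitely many $N$, probability measures $\mu'_N$ with $\frac12\mu\le\mu_N'\le\frac32\mu$ that have the following property. For every estimator of the optimal pair based on $N$ independent realizations, the error is at least $c$ with probability at least $1/4$ under one of the laws $\mu,\mu'_N$.*

**Corollary 1.1.** *Suppose that Assumptions 1.1 and 1.2 hold and that (1.1) has a nondegenerate turnpike.*

*(a) Sampling is consistent uniformly in $T\ge1$ if and only if $\mu(s\le\varepsilon)=o(\varepsilon)$ as $\varepsilon\downarrow0$. This is also equivalent to consistency for the single choice $T=N$.*

*(b) If $\mu(s\le\varepsilon)\asymp\varepsilon^\kappa$ with $0\le\kappa\le1$, then sampling is consistent if and only if $T^{2-\kappa}=o(N)$.*

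Our second result describes what happens past the threshold. Identify $\mathbb R^2$ with $\mathbb C$ and consider the damped rotations
$$
x_t+a(\omega)x=u,\qquad y=\mathbb E[x],\qquad \operatorname{Re}a\ge0.\tag{1.3}
$$
For $S\in L^2(0,1;\mathbb R^{p\times m})$, let $f[S]$ be the minimizer of $\|u\|^2+\|y-z\|^2$ subject to
$$
\int_0^ty(\rho)\,d\rho=\int_0^tS(t-\rho)u(\rho)\,d\rho,\qquad 0<t<1 .
$$
This is the tracking problem for a system with step response $S$. For a constant matrix $g$, it reduces to the stationary problem with gain $g$:
$$
f[g]=(g^\top v,\,gg^\top v),\qquad v=(I+gg^\top)^{-1}z.\tag{1.4}
$$

**Theorem 1.2.** *In (1.3), suppose that $g=\lim_{\varepsilon\downarrow0}\mathbb E[(\varepsilon+a)^{-1}]$ exists in $\mathbb C$. Then $a\ne0$ almost surely, problem (1.1) has the turnpike $f[g]$, and*
$$
\gamma:=\operatorname{Re}g-\mathbb E[\operatorname{Re}(1/a)]\ge0 .
$$
*If $\gamma=0$, sampling is consistent uniformly in $T$. If $\gamma>0$, let $N,T\to\infty$ with $T/N\to\tau\in[0,\infty]$. Then $f_N^T$ converges in law in $L^2(0,1)$ to the following limit.*

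*(i) If $\tau=0$, the limit is $f[g]$.*

*(ii) If $0<\tau<\infty$, the limit is $f[g+X(\tau\,\cdot)]$, where*
$$
X(t)=\int_{\mathbb R}\frac{1-e^{-i\xi t}}{i\xi}\Big(\Pi(d\xi)-\frac\gamma\pi\,d\xi\Big)
$$
*and $\Pi$ is a Poisson process of intensity $\gamma/\pi$. For $z\neq0$, this limit is almost surely not constant in time.*

*(iii) If $\tau=\infty$, the limit is the constant $f[g-\gamma+i\gamma Z]$, where $Z$ is a standard Cauchy variable.*

We point out three features of these results.

- The criterion is exact for each individual law. It cannot be read from the averaged dynamics: Section 5 gives ensembles with the same averaged dynamics and every threshold $T^{2-\kappa}$, $0\le\kappa\le1$.
- A plateau in a simulation does not certify the turnpike. In Section 5, the sampled control settles on a value orthogonal to the true one and performs worse than $u=0$.
- The main difficulty is necessity. Optimal pairs stay bounded while step responses can be unbounded as $T\to\infty$, so a large error in the model need not obviously affect the optimum. Lemma 2.2 gives an inverse estimate that requires no bound on the step responses.

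### 1.2. Existing literature

For the linear turnpike theory we refer to Porretta and Zuazua [10], and for averaged control to Zuazua [16]. Turnpike results for parameter-dependent systems appear in [5, 6, 7], and for undamped infinite-dimensional oscillators in [17]. These theorems concern the exact problem.

The closest results on sampling keep the horizon fixed and minimize an expected cost. Phelps, Royset and Gong [9] prove consistency, Scagliotti [12] proves $\Gamma$-convergence for finite subensembles, and Melnikov and Milz [8] obtain $N^{-1/2}$ rates; see also [2]. Convergence uniform in time is known in linear-quadratic mean field control [3], where each agent has its own control. We know of no earlier necessary and sufficient condition relating $N$ and $T$ for (1.1), nor of limit laws for its optimal controls when sampling fails.

Several ingredients have precedents. In structural acoustics, a finite family of undamped oscillators is known to imitate damping only for a limited time [15]. The Cauchy law for Stieltjes transforms of Poisson processes is classical; Aizenman and Warzel [1] give a general theory. The condition in Corollary 1.1(a) is the tail condition of Feller's weak law [4] for $\|A^{-1}\|$. Comparing systems through their graphs and through left and right factorizations is an idea from robust control [14]. Theorem 1.1(iii) uses Le Cam's two-point method [13].

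### 1.3. Organization of the paper

Section 2 relates optimal pairs to step responses and gives a sufficient condition for a turnpike. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 contains examples, and Section 6 discusses the hypotheses, a remedy, and open problems.

## 2. Preliminary results

Assumption 1.1 is in force throughout. Matrices carry the Euclidean norm $|\cdot|$. The positive constants $K,c$ may change from line to line and do not depend on $N,T,\omega$. We write
$$
(v*w)(t)=\int_0^tv(t-\rho)w(\rho)\,d\rho,\qquad Vw=1*w,
$$
and use $\|v*w\|\le\|v\|\,\|w\|$ freely. Statements about deterministic sequences extend to convergence in probability by passing to almost surely convergent subsequences.

### 2.1. Time-dependent optimal control

Define the rescaled step responses
$$
S^T_\omega(t)=\int_0^{Tt}C(\omega)e^{-\rho A(\omega)}B(\omega)\,d\rho,\qquad S^T=\mathbb E[S^T_\omega],\qquad S_N^T=\frac1N\sum_{j=1}^NS^T_{\omega_j}.
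$$
Variation of constants gives $f^T=f[S^T]$ and $f_N^T=f[S_N^T]$.

For any $S\in L^2$, the pair $f[S]$ is the orthogonal projection of $(0,z)$ onto the closed subspace
$$
\mathcal G(S)=\{(u,y)\in L^2(0,1;\mathbb R^{m+p}):Vy=S*u\}.
$$
In particular, it is linear in $z$ and $\|f[S]\|\le|z|$.

Fix $\phi\in C_c^\infty(0,1)$ with integral one, and let $\phi_h=h^{-1}\phi(\cdot/h)$. The pairs $(Vw,S*w)$, $w\in L^2$, belong to $\mathcal G(S)$. They are dense in it, because $\phi_h*(u,y)$ has this form with $w=\phi_h'*u$. Testing against these pairs and writing $\check v(t)=v(1-t)$, we find
$$
(-q,v)\perp\mathcal G(S)\iff(\check v,\check q)\in\mathcal G(S^\top).\tag{2.1}
$$

**Lemma 2.1.** *If $f[S_k]\to f$ in $L^2$ and $\|V^2(\tilde S_k-S_k)\|\to0$, then $f[\tilde S_k]\to f$. In particular, $S\mapsto f[S]$ is continuous for the norm $\|V^2S\|$.*

*Proof.* Let $(u_k,y_k)=f[S_k]$ and $\Delta_k=\tilde S_k-S_k$. Then
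$$
\phi_h*(u_k,y_k)+\big(0,\ \phi_h'''*V^2\Delta_k*u_k\big)\in\mathcal G(\tilde S_k).
$$
For fixed $h$, this element tends to $\phi_h*f$. Letting $h\to0$, we get $\operatorname{dist}(f,\mathcal G(\tilde S_k))\to0$. By (2.1), the same argument for the transposes gives $\operatorname{dist}((0,z)-f,\mathcal G(\tilde S_k)^\perp)\to0$. If $\tilde P_k$ is the projection onto $\mathcal G(\tilde S_k)$, it follows that
$$
f[\tilde S_k]-f=\tilde P_k\big((0,z)-f\big)-(I-\tilde P_k)f\to0.\qquad\square
$$

The next lemma is a partial converse.

**Lemma 2.2.** *Let $S_k,\tilde S_k\in C^1([0,1];\mathbb R^{p\times m})$ vanish at $0$, and let $g$ be a constant matrix. If $f[S_k]\to f[g]$ and $f[\tilde S_k]\to f[g]$ for every $z$, then*
$$
\frac{\|V^2(S_k-\tilde S_k)\|}{1+\|S_k-\tilde S_k\|}\to0 .
$$

*Proof.* We first prove a trace identity. The space $\mathcal G(S_k)$ is the graph of the Hilbert–Schmidt operator $\Gamma u=S_k'*u$, and $V\Gamma=\Gamma V$. With $Q=(I+\Gamma^*\Gamma)^{-1}$, the projection $P_k$ onto this graph has diagonal blocks $I-Q\Gamma^*\Gamma$ and $\Gamma Q\Gamma^*$. The operators $Q\Gamma^*\Gamma$ and $\Gamma Q\Gamma^*$ are self-adjoint and of trace class, and $V+V^*$ is the projection onto the constants. Hence, for any orthonormal basis $(e_i)$ of $\mathbb R^{m+p}$,
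$$
\sum_i\|P_ke_i\|^2=m-2\operatorname{tr}(Q\Gamma^*\Gamma V)+2\operatorname{tr}(Q\Gamma^*V\Gamma)=m.\tag{2.2}
$$

By (1.4), the vectors $(0,z)-f[g]=(-g^\top v,v)$ fill the orthogonal complement of the graph of $g$ in $\mathbb R^{m+p}$. By hypothesis, $P_k$ tends to zero on them. The graph of $g$ has dimension $m$, so (2.2) forces $P_k(w,gw)\to(w,gw)$ for every $w\in\mathbb R^m$. Taking these projections as columns, we obtain matrix functions with
$$
VY_k=S_k*U_k,\qquad U_k\to I_m,\quad Y_k\to g\quad\text{in }L^2 .
$$

Next apply (2.1) to $(0,z)-f[\tilde S_k]$, choosing the targets for which $v$ runs through the standard basis. After transposition, we obtain
$$
VZ_k=W_k*\tilde S_k,\qquad W_k\to I_p,\quad Z_k\to g\quad\text{in }L^2 .
$$
Therefore
$$
W_k*(S_k-\tilde S_k)*U_k=V(W_k*Y_k-Z_k*U_k)\to0 .
$$
The left side differs from $V^2(S_k-\tilde S_k)$ by $o(1)\|S_k-\tilde S_k\|$. $\square$

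We now estimate a single realization. Set
$$
r_T(\omega)=\frac1{s(\omega)+1/T},\qquad F_\omega(\varepsilon)=C(\omega)(\varepsilon+A(\omega))^{-1}B(\omega).
$$
For $\lambda>0$,
$$
F_\omega(\lambda/T)=\lambda\int_0^\infty e^{-\lambda t}S^T_\omega(t)\,dt=\lambda^2\int_0^\infty e^{-\lambda t}\,VS^T_\omega(t)\,dt.\tag{2.3}
$$
By Fubini's theorem,
$$
\mathbb E[r_T^2]=\int_0^\infty\frac{2\mu(s\le\varepsilon)}{(\varepsilon+1/T)^3}\,d\varepsilon.\tag{2.4}
$$

**Lemma 2.3.** *For $T\ge1$, $t\ge0$ and almost every $\omega$:*

*(a) $|S^T_\omega(t)|\le K(1+t)\,r_T(\omega)$.*

*(b) If $s(\omega)>0$, then $|V(S^T_\omega-F_\omega(0))(t)|\le K/(Ts(\omega)^2)$.*

*(c) Under Assumption 1.2, there is a linear map $\ell:L^2(0,1;\mathbb R^{p\times m})\to\mathbb R^{p\times m}$, independent of $T$ and $\omega$, such that*
$$
|\ell(S)|\le K\|V^2S\|,\qquad r_T(\omega)\le K\big(1+|\ell(S^T_\omega)|\big).
$$

*Proof.* We always have $|S^T_\omega(t)|\le KTt$. If $s>0$, then
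$$
S^T_\omega(t)=CA^{-1}(I-e^{-TtA})B,\qquad V(S^T_\omega-F_\omega(0))(t)=-\tfrac1T\,CA^{-2}(I-e^{-TtA})B .
$$
This proves (a) and (b).

For (c), let $0<\varepsilon\le\alpha/2$ and $R=(\varepsilon+A)^{-1}$. Apply the two Hautus inequalities to vectors $Rw$ and $R^\top C^\top w$, respectively. In operator norm, they give
$$
\tfrac\alpha2\|R\|_{\rm op}\le1+\|CR\|_{\rm op},\qquad \tfrac\alpha2\|CR\|_{\rm op}\le M+\|CRB\|_{\rm op}.
$$
Since $\|R\|_{\rm op}\ge(s+\varepsilon)^{-1}$, we obtain, with $K$ independent of $\lambda$,
$$
|F_\omega(\lambda/T)|\ge\frac{\alpha^2r_T}{4\lambda}-K\qquad(\lambda\ge1,\ T\ge2\lambda/\alpha).
$$
Choose a smooth $\theta$ with $0\le\theta\le1$, $\theta=1$ on $[0,\frac12]$ and $\theta=0$ on $[\frac34,\infty)$. Put $\psi(t)=\lambda e^{-\lambda t}\theta(t)$ and
$$
\ell(S)=\int_0^1\psi S\,dt=\int_0^1\psi''\,V^2S\,dt .
$$
By (a) and (2.3), $|F_\omega(\lambda/T)-\ell(S^T_\omega)|\le Ke^{-\lambda/2}r_T$, again with $K$ independent of $\lambda$. Fixing $\lambda$ large proves (c) for $T\ge2\lambda/\alpha$. For the remaining horizons, $r_T\le T\le K$. $\square$

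### 2.2. Stationary optimal control

**Lemma 2.4.** *A nondegenerate turnpike equals $f[g]$ for some matrix $g$ independent of $z$.*

*Proof.* The linear map $z\mapsto v=z-\bar y$ is injective, hence bijective. Define $g$ by $\bar u=g^\top v$. For two targets $z,z'$, the pair $f^T(z)$ is orthogonal to $(0,z')-f^T(z')$. In the limit, $(\bar u,\bar y)$ is orthogonal to $(-g^\top v',v')$ for every $v'$. Thus $\bar y=g\bar u$, which gives (1.4). $\square$

When all sampled matrices are invertible, put
$$
g_N=\frac1N\sum_{j=1}^NF_{\omega_j}(0),\qquad \Xi_N=\frac1{N^2}\sum_{j=1}^Ns(\omega_j)^{-2}.
$$
Then $f[g_N]$ solves the sampled stationary problem, and Lemma 2.3(b) gives
$$
\|V(S_N^T-g_N)\|\le K\,\frac NT\,\Xi_N.\tag{2.5}
$$
If $s>1/(LN)$, then $s^{-1}\le(1+L)r_N$. Setting $\Xi_N=\infty$ when a sampled matrix is singular, we deduce that, for all $L,\delta>0$,
$$
\mathbf P(\Xi_N>\delta)\le N\mu\Big(s\le\frac1{LN}\Big)+\frac{(1+L)^2}{\delta N}\,\mathbb E[r_N^2].\tag{2.6}
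$$

**Proposition 2.1.** *Suppose that $\mu(s\le\varepsilon)=O(\varepsilon)$ and that $G(\varepsilon):=\mathbb E[F_\omega(\varepsilon)]$ tends to a matrix $g$ as $\varepsilon\downarrow0$.*

*(i) As $T\to\infty$, $\|V^2(S^T-g)\|\to0$. Hence (1.1) has the nondegenerate turnpike $f[g]$.*

*(ii) If $N\to\infty$ and $T/N\to\infty$, then $\|f_N^T-f[g_N]\|\to0$ in probability.*

*Proof.* By (2.4), $\mathbb E[r_T^2]\le KT$. By Lemma 2.3 and (2.3), both $VS^T_\omega(1)$ and $F_\omega(1/T)$ have norm at most $KT$ and lie within $K/(Ts^2)$ of $F_\omega(0)$. Thus $\Lambda(T):=VS^T(1)$ satisfies
$$
|\Lambda(T)-G(1/T)|\le K\,\mathbb E\min\Big(T,\frac1{Ts^2}\Big)\le\frac KT\,\mathbb E[r_T^2]\le K\qquad(T\geq 1).
$$
Since also $|\Lambda(T)|\le KT$ for all $T>0$, the function $\Lambda$ is bounded on $(0,\infty)$.

We have $VS^T(t)=t\Lambda(Tt)$. So (2.3) gives, for each $\lambda>0$,
$$
\lambda^2\int_0^\infty te^{-\lambda t}\Lambda(Tt)\,dt=G(\lambda/T)\to g .
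$$
By uniqueness of the Laplace transform, the functions $te^{-\lambda t}$ span a dense subspace of $L^1(0,\infty)$. Hence $\Lambda(T\,\cdot)\to g$ weakly-$*$ in $L^\infty$. It follows that $V^2S^T(t)\to gt^2/2$ boundedly on $[0,1]$, and Lemma 2.1 completes (i).

For (ii), the variables $\Xi_N$ are tight by (2.6). Thus the left side of (2.5) tends to zero in probability. The constants $f[g_N]$ lie in a fixed compact set, so Lemma 2.1 applies along subsequences. $\square$

## 3. The sampling threshold

**Proof of Theorem 1.1(i).** Optimal pairs have norm at most $|z|$, so convergence in probability suffices, and we may pass to subsequences. Put $T_*=\min(T,N)$. Then
$$
\mathcal R(N,T)\le\frac1N\mathbb E[r_{T_*}^2]\le4\mathcal R(N,T).\tag{3.1}
$$
Independence and Lemma 2.3(a) give
$$
\mathbf E\|S_N^{T_*}-S^{T_*}\|^2\le K\mathcal R(N,T)\to0.
$$
We may assume that $T_*$ converges in $[1,\infty]$. Then $f^{T_*}$ converges in $L^2$, by Lemma 2.1 if the limit is finite and by the turnpike otherwise. Lemma 2.1 now gives $\|f_N^{T_*}-f^{T_*}\|\to0$ in probability. This settles the case $T\le N$.

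Suppose that $T>N$ along the subsequence. We have just shown that $f_N^N\to\bar f$ in probability. Moreover,
$$
N\mu(s\le1/N)\le\frac4N\,\mathbb E[r_N^2]\to0 ,
$$
so (2.6) with $L=1$ gives $\Xi_N\to0$ in probability. Using (2.5) at both horizons, we get
$$
\|V(S_N^T-S_N^N)\|\le K\Xi_N\to0 .
$$
By Lemma 2.1, $f_N^T\to\bar f$ in probability. Since $f^T\to\bar f$, sampling is consistent. $\square$

For (ii) and (iii), pass to a subsequence on which $\mathcal R(N,T)\ge c$. Since $\mathcal R\le T^2/N$, we have $T\to\infty$, so $f^T\to f[g]$ by Lemma 2.4. Writing $r=r_T$, we also have
$$
\frac1N\,\mathbb E[\min(r,N)^2]\ge c.\tag{3.2}
$$
Fix $s_0>0$ such that $\Omega_0=\{s\ge s_0\}$ has measure $\mu_0>0$. On $\Omega_0$, both $r$ and $\|S^T_\omega\|$ are bounded uniformly in $T$.

**Proof of Theorem 1.1(ii).** Suppose that sampling is consistent. Take an independent second sample $(\omega'_j)$. Let $\chi_j=1$ if at least one of $\omega_j,\omega_j'$ lies in $\Omega_0$, and let $\chi_j=0$ otherwise. Form a new sample by replacing $\omega_j$ with $\omega_j'$ whenever $\chi_j=1$.

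Since $\chi_j$ is symmetric in the pair, the new sample again consists of independent variables with law $\mu$. The step responses of the original and the new sample differ by
$$
\Delta=\frac1N\sum_{j=1}^ND_j,\qquad D_j=\chi_j\big(S^T_{\omega_j}-S^T_{\omega_j'}\big).
$$
Both sampled optimal pairs tend to $f[g]$ in probability for every $z$. By Lemmas 2.2 and 2.3(c),
$$
\frac{|\ell(\Delta)|}{1+\|\Delta\|}\to0\quad\text{in probability}.\tag{3.3}
$$

The $D_j$ are independent, identically distributed and symmetric. When $\chi_j=1$, one of the two step responses in $D_j$ is uniformly bounded. Lemma 2.3(a),(c) therefore gives
$$
\|D_j\|+\chi_j\,r(\omega_j)\le K\big(1+|\ell(D_j)|\big).\tag{3.4}
$$

Let $\Theta^2=N^{-2}\sum_j|\ell(D_j)|^2$. Multiplying the $D_j$ by independent random signs does not change the law of $(\Delta,\Theta)$. Averaging over the signs alone, and using (3.4), gives
$$
\mathbf E_\pm|\ell(\Delta)|^2=\Theta^2,\qquad \mathbf E_\pm|\ell(\Delta)|^4\le3\Theta^4,\qquad \mathbf E_\pm\|\Delta\|^2\le K(1+\Theta)^2 .
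$$
By the Paley–Zygmund inequality, $|\ell(\Delta)|\ge\Theta/2$ with conditional probability at least $3/16$. By Chebyshev's inequality, $\|\Delta\|\le K(1+\Theta)$ with conditional probability at least $15/16$, after enlarging $K$. Thus the ratio in (3.3) is at least $c\Theta/(1+\Theta)$ with conditional probability at least $1/8$. It follows that $\Theta\to0$ in probability.

Consequently
$$
\big(\mathbf E\,e^{-|\ell(D_1)|^2/N^2}\big)^N=\mathbf E\,e^{-\Theta^2}\to1 .
$$
Since $1-e^{-x}\ge\frac12\min(x,1)$, this implies $N^{-1}\mathbf E\min(|\ell(D_1)|,N)^2\to0$. Finally, apply (3.4) on the event $\{\omega_1'\in\Omega_0\}$, which is independent of $\omega_1$:
$$
\frac{\mu_0}N\,\mathbb E[\min(r,N)^2]\le\frac KN\Big(1+\mathbf E\min(|\ell(D_1)|,N)^2\Big)\to0 .
$$
This contradicts (3.2). $\square$

**Proof of Theorem 1.1(iii).** By Lemma 2.3(c), we may decrease $s_0$ so that $|\ell(S^T_\omega)|\ge cr$ outside $\Omega_0$ for large $T$. Then $\Omega\setminus\Omega_0$ is a union of $2mp$ sets, on each of which one fixed entry of $\ell(S^T_\omega)$ has constant sign and modulus at least $cr$. The contribution of $\Omega_0$ to (3.2) is $O(1/N)$. Hence, for large $N$, one of these sets, $\Omega_1$, satisfies
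$$
b^2:=\frac1N\,\mathbb E[\min(r,N)^2\mathbf 1_{\Omega_1}]\ge c .
$$
Define
$$
h_0=\frac{\mu_0\min(r,N)}{2N(1+b)}\mathbf 1_{\Omega_1},\qquad h=h_0-\frac{\mathbb E[h_0]}{\mu_0}\mathbf 1_{\Omega_0},\qquad d\mu_N'=(1+h)\,d\mu .
$$
Then $\mathbb E[h]=0$, $|h|\le\frac12$ and $\mathbb E[h^2]\le\frac1{2N}$.

The step responses under $\mu_N'$ and $\mu$ differ by $\Delta=\mathbb E[hS^T_\omega]$. Put $\beta=\mathbb E[h_0r]$, so that $\beta\ge\mu_0b^2/(2+2b)\ge c$. Since $\mathbb E[h_0]\le N^{-1/2}$, the choice of $\Omega_1$ gives
$$
|\ell(\Delta)|\ge c\beta-KN^{-1/2},\qquad \|\Delta\|\le K\beta+KN^{-1/2}.
$$
Thus $\|V^2\Delta\|/(1+\|\Delta\|)$ stays away from zero. By Lemma 2.2, there are a target $z$, a constant $c>0$ and a further subsequence on which the optimal pairs for $\mu$ and $\mu_N'$ are at distance at least $2c$.

On the other hand, the total variation distance between the two laws of the sample is at most
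$$
\tfrac12\big((1+\mathbb E[h^2])^N-1\big)^{1/2}\le\tfrac12 .
$$
An estimate cannot be at distance less than $c$ from both optimal pairs. Its two error probabilities therefore sum to at least $1/2$. $\square$

**Proof of Corollary 1.1.** If $\mu(s\le\varepsilon)=o(\varepsilon)$, then (2.4) gives $\mathbb E[r_N^2]=o(N)$. Hence $\sup_T\mathcal R(N,T)\to0$, and sampling is uniformly consistent. Conversely, consistency for $T=N$ gives $\mathcal R(N,N)\to0$, so $N\mu(s\le1/N)\to0$. By monotonicity, this proves (a).

In (b), formulas (2.4) and (3.1) give $\mathcal R(N,T)\asymp\min(T,N)^{2-\kappa}/N$. Since $\kappa\le1$, this tends to zero exactly when $T^{2-\kappa}=o(N)$. $\square$

## 4. The limit beyond the threshold

**Proof of Theorem 1.2.** Here $s=|a|$ and $G(\varepsilon)=\mathbb E[(\varepsilon+a)^{-1}]$.

*Step 1: the true problem.* For $\varepsilon>0$,
$$
\operatorname{Re}G(\varepsilon)=\mathbb E\frac{\varepsilon}{|\varepsilon+a|^2}+\mathbb E\frac{\operatorname{Re}a}{|\varepsilon+a|^2}.
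$$
Both terms are nonnegative, and the first is at least $\mu(|a|\le\varepsilon)/(4\varepsilon)$. Hence $\mu(|a|\le\varepsilon)\le K\varepsilon$, and $a\ne0$ almost surely. The second term increases to $\mathbb E[\operatorname{Re}(1/a)]$ as $\varepsilon\downarrow0$, so this expectation is finite and $\gamma\ge0$. Proposition 2.1 gives the nondegenerate turnpike $f[g]$. Assumption 1.2 holds because $B=C=I$.

*Step 2: the law near the origin.* Let $\nu_N$ be $N$ times the law of $Na$. By Step 1, for every $L>0$,
$$
\nu_N(|w|\le L)\le KL,\qquad \int_{|w|>L}|w|^{-2}\,d\nu_N\le K/L.\tag{4.1}
$$
The functions $\lambda\mapsto G(\lambda/N)$ are holomorphic with nonnegative real part on $\operatorname{Re}\lambda>0$. They tend to $g$ for real $\lambda>0$. By Vitali's theorem, applied to $1/(1+G)$, they do so on the whole half-plane. Now
$$
\operatorname{Re}G(\lambda/N)=\int\frac{\operatorname{Re}\lambda}{|\lambda+w|^2}\,d\nu_N(w)+\mathbb E\frac{\operatorname{Re}a}{|a+\lambda/N|^2}.
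$$
Since $|a|\le(1+|\lambda|/\operatorname{Re}\lambda)\,|a+\lambda/N|$, the last term tends to $\mathbb E[\operatorname{Re}(1/a)]$ by dominated convergence. So the integral tends to $\gamma$. In addition,
$$
\int_{|w|\le L}\operatorname{Re}w\,d\nu_N\le L^2\,\mathbb E\big[\operatorname{Re}(1/a)\mathbf 1_{\{|a|\le L/N\}}\big]\to0 .
$$
By (4.1), the measures $\nu_N$ are vaguely relatively compact. Every limit is carried by the imaginary axis and has constant Poisson integral. Uniqueness of the Poisson representation gives
$$
\nu_N\to\nu:=\frac\gamma\pi\,d\xi\quad\text{vaguely},\qquad w=i\xi .
$$
In particular, $\mu(|a|\le\varepsilon)/\varepsilon\to2\gamma/\pi$. Corollary 1.1 now proves the case $\gamma=0$ and part (i).

*Step 3: the case $0<\tau<\infty$.* We use the Poisson limit theorem [11, Proposition 3.21]: the point process of $N$ independent, identically distributed points converges in law to a Poisson process with mean measure $\nu$ if $N$ times their law converges vaguely to $\nu$. Thus $\Pi_N=\sum_{j\le N}\delta_{Na(\omega_j)}$ converges to $\Pi$, placed on the imaginary axis.

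With $\tau_N=T/N$,
$$
S_N^T(t)-S^T(t)=\int\frac{1-e^{-w\tau_Nt}}{w}\,d(\Pi_N-\nu_N)(w).
$$
As an $L^2(0,1)$-valued function of $w$, the integrand is continuous, converges locally uniformly, and has norm at most $2/|w|$. The integral over $|w|\le L$ therefore converges in law. By (4.1), the remainder has second moment at most $K/L$, and the same bound holds for the limiting integral. Hence $S_N^T-S^T$ converges in law to $X(\tau\,\cdot)$ in $L^2$.

By Proposition 2.1(i), $S_N^T$ converges in law to $g+X(\tau\,\cdot)$ for the norm $\|V^2\cdot\|$. Lemma 2.1 and the continuous mapping theorem give the limit in (ii).

Suppose that $S$ is complex-valued, $z\ne0$, and $f[S]=(u,y)$ is constant. The constraint and (2.1) give $y=S(t)u$ and $u=\overline{S(t)}(z-y)$ for almost every $t$. If $u\ne0$, the first identity makes $S$ constant. If $u=0$, then $y=0$ and the second gives $S=0$. It therefore remains to show that $X(\tau\,\cdot)$ is almost surely not constant.

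On the event that $\Pi$ has a point with $|\xi|\le L$, choose one such point at random and condition on all the other points of $\Pi$. The chosen point is uniform on $[-L,L]$. The functions $(1-e^{-i\xi\tau t})/(i\xi)$ have different time derivatives for different $\xi$, so at most one position makes $X(\tau\,\cdot)$ constant. The probability of constancy is thus at most $e^{-2\gamma L/\pi}$. Letting $L\to\infty$ proves (ii).

*Step 4: the case $\tau=\infty$.* By Proposition 2.1(ii), it suffices to find the limit of
$$
g_N=\int\frac{d\Pi_N}{w}=G(1/N)+\int\frac{d(\Pi_N-\nu_N)}{1+w}+\int\frac{d\Pi_N}{w(1+w)} .
$$
By (4.1), the contributions of $|w|>L$ to the last two integrals tend to zero in probability as $L\to\infty$, uniformly in $N$. The probability of a point in $|w|\le1/L$ is at most $K/L$. We may therefore pass to the limit as in Step 3. Since $\int_{-L}^L(1+i\xi)^{-1}d\xi\to\pi$, the variables $g_N$ converge in law to
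$$
g-\gamma-i\lim_{L\to\infty}\sum_{\xi\in\Pi,\ |\xi|\le L}\frac1\xi .
$$
The limit of the sums has characteristic function
$$
\exp\Big(\frac\gamma\pi\int_{\mathbb R}\big(\cos(t/\xi)-1\big)\,d\xi\Big)=e^{-\gamma|t|}.
$$
It has the law of $-\gamma Z$, which proves (iii). $\square$

## 5. Examples

**A false turnpike that is worse than no control.** In (1.3), take $a=i\xi$ with $\xi$ standard Cauchy. Then $\mathbb E[e^{-ta}]=e^{-t}$, so the averaged output solves $y'+y=u$. The true problem has the turnpike $(z/2,z/2)$, and $g=\gamma=1$.

Write $Z=\tan(\vartheta/2)$ with $\vartheta$ uniform on $(-\pi,\pi)$. When $N\to\infty$ and $T/N\to\infty$, the sampled optimal pair converges in law to
$$
\Big(-\frac i2\,z\sin\vartheta,\ \frac12\,z(1-\cos\vartheta)\Big).
$$
This pair is uniformly distributed on a circle whose points are all at distance $|z|/\sqrt2$ from the true turnpike. Its control is orthogonal to the true one. Applied to the true ensemble, the controls have the following limiting costs.

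| Control | Cost per unit time |
|---|---|
| True optimum | $\frac14\lvert z\rvert^2$ |
| $u=0$ | $\frac12\lvert z\rvert^2$ |
| Sampled optimum, $T\gg N$ | $\big(\frac12+\frac14\sin^2\vartheta\big)\lvert z\rvert^2$ |

The heavy tails of $\xi$ are not the cause. If $\xi$ is uniform on $[-\pi/2,\pi/2]$, then again $g=\gamma=1$, and all the limits in Theorem 1.2 are the same.

**One averaged system with different thresholds.** Let $n=m=p=1$, $C=1$ and $0\le\kappa\le1$. With probability $1/2$, take $A=B=1$. Otherwise let $B$ be a fair random sign, and choose $A\in[0,1]$ independently with distribution function $\varepsilon^\kappa$, so that $A=0$ if $\kappa=0$.

For every $\kappa$, the averaged output solves $y'+y=u/2$. Thus $S^T\to1/2$ in $L^2$, and Lemma 2.1 gives the nondegenerate turnpike $f[1/2]$. Both assumptions hold. By Corollary 1.1, sampling is consistent exactly when $T^{2-\kappa}=o(N)$.

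## 6. Open problems and further comments

- **The hypotheses of [6].** Assumption 1.1 of [6] asks that $v\mapsto Av+K_C\mathbb E[K_CCv]$ be coercive on $L^2(\Omega;\mathbb R^n)$, with some constant $\alpha_C$. If $\mu$ has no atoms, this forces $(A(\omega)v,v)\ge\alpha_C|v|^2$ almost surely. Indeed, suppose this fails for a fixed $v$ on a set of positive measure. That set supports a nonzero scalar $\varphi\in L^2$ with $\mathbb E[\varphi K_CCv]=0$, and $\varphi v$ violates coercivity. Hence $s\ge\alpha_C$. Proposition 2.1 and Theorem 1.1 then show that sampling is uniformly consistent in this case.

- **A remedy.** Under the hypotheses of Proposition 2.1, replace $A$ by $A+\eta I$ in the sampled problem, where $\eta\to0$ and $N\eta\to\infty$. The resulting optimal pairs are consistent for the original problem, uniformly in $T$.

  To see this, note that $A+\eta I$ satisfies Assumption 1.1 with the same $M$. Its smallest singular value is at least $\max(\eta/M,s-\eta)\ge c(s+\eta)$. By Lemma 2.3(a) and (2.4), the new sampled step response has variance at most $K/(N\eta)$. For bounded $T$, its mean differs from $S^T$ by $o(1)$. For $T\to\infty$, the proof of Proposition 2.1(i), with $G(\varepsilon+\eta)$ in place of $G(\varepsilon)$, shows that its mean tends to $g$ for the norm $\|V^2\cdot\|$. Lemma 2.1 concludes. This is a statement about a fixed law, so it is compatible with Theorem 1.1(iii).

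- **Initial and terminal data.** Allow $x(0)=x_0$ and a terminal cost $\mathbb E[x(T)\cdot\varphi]$, with fixed $x_0,\varphi\in L^2(\Omega;\mathbb R^n)$. Put $y_0(t)=\mathbb E[Ce^{-tA}x_0]$ and $q(t)=\mathbb E[B^\top e^{-tA^\top}\varphi]$. The optimal pair is then $(0,y_0)$ plus the projection of $(-q(T-\cdot),z-y_0)$ onto the trajectories that start from rest. Sampling changes $y_0$ and $q$ by $O(N^{-1/2})$ in root mean square, uniformly in time. Hence Theorem 1.1(i),(ii) and Theorem 1.2 remain valid along horizons $T\to\infty$ whenever $T^{-1}\int_0^T(|y_0|^2+|q|^2)\,dt\to0$.

- **Degenerate turnpikes.** Nondegeneracy cannot be removed from Theorem 1.1(ii). Take $B=C=1$, and let $A$ be $0$ or $1$ with equal probabilities. Let $\pi_N$ be the sampled proportion of zeros. For smooth $\psi$ vanishing near $0$, the rescaled control $\psi'/(\pi_NT)$ produces the output $\psi+O(1/(\pi_NT))$. Thus $f_N^T\to(0,z)$ in probability for any $N,T\to\infty$, and likewise $f^T\to(0,z)$. Yet $\mathcal R(N,T)\asymp\min(T,N)^2/N$. An exact criterion for degenerate turnpikes remains open.

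- **Other questions.** We do not know whether the threshold is the same for errors measured pointwise in time. It would also be interesting to classify the possible false turnpikes in higher dimension, where Proposition 2.1(ii) reduces the question to the limit laws of $g_N$.
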